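# Shorter Proofs for the Performance Theory of FedExProx

Claude

*Autonomous unpublished manuscript*

## Abstract

FedExProx is a distributed method that averages the clients' proximal steps and then extrapolates. Anyszka, Gruntkowska, Tyurin and Richtárik proved that it converges linearly on non-strongly convex quadratics under interpolation. They also located the stepsizes that minimize its running time up to a constant factor. We derive both theorems from one elementary comparison between the Hessians of the averaged Moreau envelope at two stepsizes. The linear rate becomes a chain of three matrix inequalities, with no projection onto the solution set and no analysis of kernels or ranges. The same comparison gives the running-time theorem with the explicit factor $8/3$, which is best possible. The running-time argument also covers partial participation, and the rate argument has a short analogue under the Polyak–Łojasiewicz condition.

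## 1 Introduction

In Federated Learning (McMahan et al., 2017), $n$ clients keep their data locally and train a shared model by exchanging messages with a server. The goal is to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where $f_i$ is the loss of client $i$. Messages are often much more expensive than local computation, so it matters whether extra local work saves time overall. The main results of Anyszka et al. (2026), their Theorems 4.1 and 4.3, answer this question for FedExProx on quadratics. We give simpler, self-contained proofs of both.

### 1.1 Related Work

We recall the method, fix notation, and identify the earlier ideas that we use.

**FedProx and FedExProx.** For $\gamma>0$, the Moreau envelope of a convex function $f_i$ is

$$M^\gamma_{f_i}(x):=\min_{z\in\mathbb R^d}\Big\{f_i(z)+\frac1{2\gamma}\|z-x\|^2\Big\},$$

and $\operatorname{prox}_{\gamma f_i}(x)$ is the minimizing $z$. Write $M^\gamma:=\frac1n\sum_i M^\gamma_{f_i}$. FedExProx (Li et al., 2024) iterates

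$$x_{k+1}=x_k+\alpha\Big(\frac1n\sum_{i=1}^n\operatorname{prox}_{\gamma f_i}(x_k)-x_k\Big).\tag{2}$$

The choice $\alpha=1$ is FedProx (Li et al., 2020). The theory of (2) assumes interpolation.

**Assumption 1.1.** Some point $x_*$ satisfies $\nabla f_i(x_*)=0$ for every $i$.

We fix any such point and put $f_*:=f(x_*)$.

**The tighter theory on quadratics.** Anyszka et al. (2026) study the following class, in which $f$ may have many minimizers.

**Assumption 1.2.** Each loss has the form $f_i(x)=\frac12x^\top A_ix-b_i^\top x$, where the $A_i$ are symmetric positive semidefinite and not all zero.

The last condition excludes only the trivial problem. Let $L_\gamma$ and $\mu_\gamma^+$ be the largest and the smallest positive eigenvalues of $\nabla^2M^\gamma$, with $M^0:=f$, and set $\kappa(\gamma):=L_\gamma/\mu_\gamma^+$. Anyszka et al. show that $\mathcal O(\kappa(\gamma)\log\frac1\varepsilon)$ rounds suffice, by tracking the distance to the solution set. The corresponding bound for Gradient Descent (GD) has $\kappa(0)$ in place of $\kappa(\gamma)$.

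**Comparing a function with its envelope.** Li et al. (2024, Lemma 10) bound $f-f_*$ by a multiple of $M^\gamma-f_*$. On quadratics, their bound is the right-hand inequality of our Lemma 3.2 at $s=0$. Anyszka et al. prove that matrix inequality to expose the weakness of the earlier rate. They also use related monotonicity properties in their running-time proof. We use a two-sided version for arbitrary pairs of stepsizes, and prove it from scratch.

**Local methods as surrogate minimization.** Charles and Konečný (2021) interpret local methods on quadratics as gradient methods on a surrogate loss, and bound its condition number. Wang (2026) determines the exact trade-off between conditioning and bias, including for proximal updates. Both works assume strongly convex clients.

**Semidefinite linear systems.** On quadratics, (2) is the iteration of Richardson (1911). Measuring the error of such an iteration in the energy seminorm is classical (Keller, 1965; Lee et al., 2006). So is comparing condition numbers through two-sided matrix inequalities (Axelsson, 1994). Our proofs combine these two devices.

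## 2 Contributions

**1.** We isolate one comparison (Lemma 3.2) that yields both main theorems of Anyszka et al. (2026). Its proof is the monotonicity of a scalar fraction.

**2.** We prove the linear rate directly in function values, in a single display (Theorem 4.1). The original distance estimate is also recovered, with the same constants (Proposition 4.2).

**3.** We prove the running-time theorem with the explicit constant $8/3$ (Theorem 4.3), and show that no smaller constant works (Example 4.5).

**4.** We obtain the running-time theorem for partial participation from the same proof (Theorem 5.1). We also give a short proof of the full-participation rate under the Polyak–Łojasiewicz (PŁ) condition (Theorem 6.1).

All proofs are in the appendix. None invokes a result from the FedExProx literature.

## 3 One Comparison for All Stepsizes

Assumptions 1.1 and 1.2 are in force in Sections 3–5. Let $\ell$ and $L_{\max}$ be the smallest and the largest of all positive eigenvalues of $A_1,\dots,A_n$. For $\gamma\ge0$, define

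$$H_\gamma:=\frac1n\sum_{i=1}^nA_i(I+\gamma A_i)^{-1},\qquad h(\gamma):=\frac{1+\gamma L_{\max}}{1+\gamma\ell}.$$

Each $H_\gamma$ is symmetric positive semidefinite. The function $h$ is non-decreasing, and $1\le h(\gamma)\le L_{\max}/\ell$.

A standard computation expresses the problem and the method through these matrices.

**Lemma 3.1.** *For $\gamma>0$ and $e\in\mathbb R^d$,*

$$f(x_*+e)-f_*=\tfrac12e^\top H_0e,\qquad M^\gamma(x_*+e)-f_*=\tfrac12e^\top H_\gamma e.$$

*In particular, $\nabla^2M^\gamma=H_\gamma$. The iterates (2) satisfy $x_{k+1}-x_*=(I-\alpha\gamma H_\gamma)(x_k-x_*)$.*

Thus the method is driven by $H_\gamma$, while its error is measured by $H_0$. These matrices need not commute, but they are comparable.

**Lemma 3.2.** *For $0\le s\le t$,*

$$\frac{1+t\ell}{1+s\ell}\,H_t\;\preceq\;H_s\;\preceq\;\frac{1+tL_{\max}}{1+sL_{\max}}\,H_t.\tag{3}$$

## 4 The Main Results from One Comparison

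Taking $s=0$ in (3) gives Theorem 4.1 of Anyszka et al. (2026), in the following explicit form.

**Theorem 4.1.** *Let $\gamma>0$ and $\alpha=1/(\gamma L_\gamma)$. For every $x_0$ and $K\ge1$, FedExProx satisfies*

$$f(x_K)-f_*\le h(\gamma)\Big(1-\frac{\mu_\gamma^+}{L_\gamma}\Big)^{2K}\big(f(x_0)-f_*\big).\tag{4}$$

*Hence $f(x_K)-f_*\le\varepsilon$ as soon as*

$$K\ge\frac{L_\gamma}{2\mu_\gamma^+}\log\frac{L_{\max}\,(f(x_0)-f_*)}{\ell\,\varepsilon},$$

*that is, after $\mathcal O\big(\frac{L_\gamma}{\mu_\gamma^+}\log\frac1\varepsilon\big)$ iterations. The statement remains true if $L_\gamma$ is replaced throughout by any larger smoothness constant of $M^\gamma$.*

The logarithm does not depend on $\gamma$, so it can be ignored when stepsizes are compared.

Appendix C of Anyszka et al. also contains an estimate in terms of the distance to the set $\mathcal X_*$ of minimizers of $f$. We do not need it, but it follows from the same two lemmas.

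**Proposition 4.2.** *Let $\gamma>0$ and $0<\alpha\gamma\le2/L_\gamma$, and put $\rho:=1-\alpha\gamma(2-\alpha\gamma L_\gamma)\mu_\gamma^+$. Then*

$$\tfrac{2}{L_0}\big(f(x_K)-f_*\big)\le\operatorname{dist}^2(x_K,\mathcal X_*)\le\rho^K\operatorname{dist}^2(x_0,\mathcal X_*).$$

### 4.1 Time complexity when one round costs $\eta+\tau(1+\gamma L_{\max})$

We adopt the cost model of Anyszka et al. Communication takes time $\eta\ge0$, and a local gradient step takes time $\tau>0$. A proximal subproblem needs about $1+\gamma L_{\max}$ such steps. With logarithmic factors dropped, the time per round and the total time are

$$\pi(\gamma):=\eta+\tau(1+\gamma L_{\max}),\qquad T(\gamma):=\pi(\gamma)\,\kappa(\gamma).$$

The total time of GD is $T_{\rm GD}:=T(0)$. The two stepsize intervals in their Theorem 4.3 can be written together as $[a,b]$, where

$$a:=\begin{cases}1/L_{\max},&\eta\ge2\tau,\\[2pt]0,&\eta<2\tau,\end{cases}\qquad b:=\min\Big\{\frac{\max\{0,\ \eta/\tau-1\}}{L_{\max}},\ \frac1\ell\Big\}.$$

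Since $\ell\le L_{\max}$, we have $a\le b$.

**Theorem 4.3.** *For every $\gamma\ge0$, the point $\hat\gamma\in[a,b]$ nearest to $\gamma$ satisfies $T(\hat\gamma)\le\frac83T(\gamma)$. Consequently,*

$$\min_{\gamma\in[a,b]}T(\gamma)\;\le\;\frac83\,\inf_{\gamma\ge0}T(\gamma)\;\le\;\frac83\,T_{\rm GD}.\tag{5}$$

The original statement includes the clause $T_\eta(\gamma)\le T_{\rm GD}$, where both sides are defined through $\widetilde{\mathcal O}$ notation. Inequality (5) is that clause with its constant made explicit.

The next example extends the diagonal example of Anyszka et al. to matrices that need not commute. For positive definite $A_i$, its condition number bound is known; see Wang (2026) and, for finitely many local steps, Charles and Konečný (2021).

**Example 4.4 (gain over GD).** Suppose all $A_i$ have the same range, and let $Q$ be the orthogonal projector onto it. Each summand $A_i(I+\gamma A_i)^{-1}$ lies between $\frac{\ell}{1+\gamma\ell}Q$ and $\frac1\gamma Q$, and hence so does $H_\gamma$. Therefore $\kappa(1/\ell)\le2$. If $\eta\ge\tau L_{\max}/\ell$, then

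$$T(1/\ell)\le4(\eta+\tau)=\frac{4}{\kappa(0)}\,T_{\rm GD}.$$

**Example 4.5 (the constant is optimal).** Take $A_1=\operatorname{diag}(n,1,0)$, $A_i=\operatorname{diag}(0,1,0)$ for $i\ge2$, and all $b_i=0$. Then $L_{\max}=n$, $\ell=1$ and

$$H_\gamma=\operatorname{diag}\Big(\frac1{1+\gamma n},\frac1{1+\gamma},0\Big),\qquad\kappa(\gamma)=\frac{1+\gamma n}{1+\gamma}.$$

For $\eta=2\tau$, the interval $[a,b]$ is the single point $1/n$, and

$$\frac{T(1/n)}{T_{\rm GD}}=\frac83\cdot\frac{n}{n+1}.$$

Letting $n\to\infty$ shows that $8/3$ cannot be lowered, whether we compare with the best stepsize or with GD.

## 5 Partial Participation

Suppose that $n\ge2$ and that each round uses $S$ clients chosen uniformly at random. In the complexity bound of Anyszka et al. (2026) for this setting, $L_\gamma$ is replaced by

$$L_{\gamma,S}:=p\,\frac{L_{\max}}{1+\gamma L_{\max}}+(1-p)L_\gamma,\qquad p:=\frac{n-S}{S(n-1)}\in[0,1].$$

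Their Theorem 5.2 optimizes the resulting time over $\gamma$. It needs no new case analysis here.

**Theorem 5.1.** *Let $T_S(\gamma):=\pi(\gamma)L_{\gamma,S}/\mu_\gamma^+$. For the same interval $[a,b]$,*

$$\min_{\gamma\in[a,b]}T_S(\gamma)\le\frac83\,\inf_{\gamma\ge0}T_S(\gamma).$$

## 6 Simpler Theory with the PŁ Condition

The proof of Theorem 4.1 passes from $f$ to $M^\gamma$, contracts $M^\gamma$, and returns to $f$. The same three steps work beyond quadratics.

**Theorem 6.1.** *Let each $f_i$ be convex and $L_{\max}$-smooth, and let Assumption 1.1 hold. Fix $\gamma>0$. Suppose that $M^\gamma$ is $L_\gamma$-smooth and that, for some $\mu_\gamma^+>0$,*

$$\tfrac12\|\nabla M^\gamma(x)\|^2\ge\mu_\gamma^+\big(M^\gamma(x)-M^\gamma(x_*)\big)\qquad\text{for all }x.$$

*Then FedExProx with $\alpha=1/(\gamma L_\gamma)$ satisfies*

$$f(x_K)-f_*\le(2+\gamma L_{\max})\Big(1-\frac{\mu_\gamma^+}{L_\gamma}\Big)^K\big(f(x_0)-f_*\big).$$

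For each $\gamma$, this gives the $\mathcal O\big(\frac{L_\gamma}{\mu_\gamma^+}\log\frac1\varepsilon\big)$ complexity in Theorem 7.2 of Anyszka et al. (2026). The contraction step is the argument of Polyak (1963); see also Karimi et al. (2016). Li and Richtárik (2024) likewise track envelope values, under strong convexity.

**Remark 6.2.** This proof avoids cocoercivity and the theorem that PŁ implies quadratic growth, both of which the original proof uses. In exchange, the constant inside the logarithm depends on $\gamma$, whereas the original one does not. Theorem 4.1 has no such loss.

### 6.1 Why do we get a simpler proof?

The original proof of the quadratic rate measures Euclidean distance. Along the kernel of $H_\gamma$ the iteration does not contract. That proof therefore projects each iterate onto the solution set, and uses a pseudoinverse formula to place the error in the range of $H_\gamma$. It then derives a one-step inequality and converts distances to function values.

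The textbook shortcut splits off the kernel once, as in our proof of Proposition 4.2. It still has to identify the kernels of $H_\gamma$ and $H_0$, decompose the initial error, and convert back to function values.

We instead weight each eigendirection of $H_\gamma$ by its eigenvalue. The directions that do not contract have weight zero, so these steps disappear and any minimizer $x_*$ serves as the reference point.

Anyszka et al. (2026, Section 7.1) turned to distances in order to avoid the factor $1+\gamma L_{\max}$ in the comparison of $f$ with $M^\gamma$. That factor multiplies the iteration count if it enters the contraction rate or a sublinear bound. Applied once, after a geometric contraction, it enters only the logarithm.

For the running time, the original proof develops variational formulas for the extreme eigenvalues, supported by a lemma on kernels. It then examines those formulas separately in three regimes of $\gamma$. Lemma 3.2 gives one bound on $\kappa(t)/\kappa(s)$ for all $s\le t$, and only scalar arithmetic remains.

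## 7 Conclusion

On interpolating quadratics, the linear rate of FedExProx and the choice of its stepsize both follow from the comparison (3). Using it shortens the proofs and identifies the optimal constant in the running-time theorem. We have not revisited the convergence rates for sampled clients, adaptive extrapolation or inexact proximal steps.

## References

- W. Anyszka, K. Gruntkowska, A. Tyurin and P. Richtárik. Tighter performance theory of FedExProx. *ICLR*, 2026. arXiv:2410.15368.
- O. Axelsson. *Iterative Solution Methods*. Cambridge University Press, 1994.
- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021. arXiv:2103.05032.
- R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016. arXiv:1608.04636.
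- H. B. Keller. On the solution of singular and semidefinite linear systems by iteration. *J. SIAM Ser. B Numer. Anal.*, 2:281–290, 1965.
- Y.-J. Lee, J. Wu, J. Xu and L. Zikatanov. On the convergence of iterative methods for semidefinite linear systems. *SIAM J. Matrix Anal. Appl.*, 28(3):634–641, 2006.
- H. Li, K. Acharya and P. Richtárik. The power of extrapolation in federated learning. *NeurIPS*, 2024. arXiv:2405.13766.
- H. Li and P. Richtárik. On the convergence of FedProx with extrapolation and inexact prox. arXiv:2410.01410, 2024.
- T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar and V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.
- B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 3(4):864–878, 1963.
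- L. F. Richardson. The approximate arithmetical solution by finite differences of physical problems involving differential equations, with an application to the stresses in a masonry dam. *Phil. Trans. R. Soc. A*, 210:307–357, 1911.
- M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

# Appendix

## A Background

For symmetric matrices, $X\preceq Y$ means that $v^\top Xv\le v^\top Yv$ for all $v$. This order is preserved under sums, and under $X\mapsto PXP$ for symmetric $P$.

Theorem 4.1 uses only the spectral theorem. Theorems 4.3 and 5.1 also use Fact 1, and Theorem 6.1 uses Fact 2.

**Fact 1** (Horn and Johnson, 2013, Section 4.3). If $X\preceq Y$, then $\lambda_j(X)\le\lambda_j(Y)$ for every $j$, where $\lambda_j$ denotes the $j$th largest eigenvalue.

**Fact 2** (Beck, 2017, Lemma 5.7 and Theorem 6.60). Let $\phi:\mathbb R^d\to\mathbb R$.

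- If $\phi$ is $L$-smooth, then $\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.
- If $\phi$ is convex, then $\nabla M^\gamma_\phi(x)=(x-\operatorname{prox}_{\gamma\phi}(x))/\gamma$ for all $x$ and $\gamma>0$.

## B FedExProx for Quadratics

### B.1 Proofs for Section 3

*Proof of Lemma 3.1.* Interpolation gives $f_i(x_*+w)=f_i(x_*)+\frac12w^\top A_iw$ for all $w$. Let $x=x_*+e$, and write $\operatorname{prox}_{\gamma f_i}(x)=x_*+w$. The optimality condition is $e-w=\gamma A_iw$, so $w=(I+\gamma A_i)^{-1}e$. Therefore

$$x-\operatorname{prox}_{\gamma f_i}(x)=\gamma A_i(I+\gamma A_i)^{-1}e$$

and

$$M^\gamma_{f_i}(x)-f_i(x_*)=\tfrac12w^\top A_iw+\tfrac12(e-w)^\top A_iw=\tfrac12e^\top A_i(I+\gamma A_i)^{-1}e.$$

Average over $i$. ∎

*Proof of Lemma 3.2.* Since $s\le t$, the fraction $\frac{1+t\lambda}{1+s\lambda}$ is non-decreasing in $\lambda\ge0$. Hence, for $\lambda\in[\ell,L_{\max}]$ and trivially for $\lambda=0$,

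$$\frac{1+t\ell}{1+s\ell}\cdot\frac{\lambda}{1+t\lambda}\;\le\;\frac{\lambda}{1+s\lambda}\;\le\;\frac{1+tL_{\max}}{1+sL_{\max}}\cdot\frac{\lambda}{1+t\lambda}.$$

Apply this to each $A_i$ in its own eigenbasis, and average over $i$. ∎

### B.2 Iteration complexity

*Proof of Theorem 4.1.* Put $P:=I-H_\gamma/L_\gamma$ and $q:=1-\mu_\gamma^+/L_\gamma$. Every eigenvalue $\lambda$ of $H_\gamma$ is zero or lies in $[\mu_\gamma^+,L_\gamma]$. In both cases $\lambda(1-\lambda/L_\gamma)^{2K}\le q^{2K}\lambda$. This gives the middle inequality below, and the outer two come from (3) with $(s,t)=(0,\gamma)$:

$$P^KH_0P^K\;\preceq\;(1+\gamma L_{\max})\,P^KH_\gamma P^K\;\preceq\;(1+\gamma L_{\max})\,q^{2K}H_\gamma\;\preceq\;h(\gamma)\,q^{2K}H_0.$$

By Lemma 3.1, $x_K-x_*=P^K(x_0-x_*)$, so evaluating these quadratic forms at $x_0-x_*$ gives (4). The iteration count follows from $q\le e^{-\mu_\gamma^+/L_\gamma}$ and $h(\gamma)\le L_{\max}/\ell$. The only property of $L_\gamma$ used is $L_\gamma\ge\lambda_{\max}(H_\gamma)$. ∎

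*Proof of Proposition 4.2.* By (3), the positive semidefinite matrices $H_0$ and $H_\gamma$ have the same kernel $N$. By Lemma 3.1, $\mathcal X_*=x_*+N$, and the first inequality holds because $L_0=\lambda_{\max}(H_0)$.

Write $x_0-x_*=u+v$ with $u\in N$ and $v\perp N$, so that $\|v\|=\operatorname{dist}(x_0,\mathcal X_*)$. With $\theta:=\alpha\gamma$, we have

$$x_K-(x_*+u)=(I-\theta H_\gamma)^Kv.$$

The vector $v$ is a sum of orthogonal eigenvectors of $H_\gamma$ with eigenvalues $\lambda\in[\mu_\gamma^+,L_\gamma]$. For each of them, $(1-\theta\lambda)^2=1-\theta\lambda(2-\theta\lambda)\le\rho$. Since $x_*+u\in\mathcal X_*$, the second inequality follows. ∎

### B.3 Time complexity

*Proof of Theorem 4.3.* Let $0\le s\le t$, and write (3) as $cH_t\preceq H_s\preceq CH_t$. Then $c>0$ and $C/c=h(t)/h(s)$. By Fact 1,

$$c\,\lambda_j(H_t)\le\lambda_j(H_s)\le C\,\lambda_j(H_t)\qquad\text{for all }j.$$

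The two matrices thus have the same number of positive eigenvalues, and both $L_s/L_t$ and $\mu_s^+/\mu_t^+$ lie in $[c,C]$. Dividing one ratio by the other gives

$$\frac{h(s)}{h(t)}\le\frac{\kappa(t)}{\kappa(s)}\le\frac{h(t)}{h(s)}.\tag{6}$$

In particular, $T$ is continuous and attains its minimum on $[a,b]$. It remains to bound $T(\hat\gamma)/T(\gamma)$ for $\gamma\notin[a,b]$.

If $\gamma<a$, then $a=1/L_{\max}$ and $\eta\ge2\tau$. Since $h(a)\le2$ and $h(\gamma)\ge1$, (6) gives

$$\frac{T(a)}{T(\gamma)}\le\frac{\pi(a)}{\pi(0)}\cdot2=\frac{\eta+2\tau}{\eta+\tau}\cdot2\le\frac83.$$

If $\gamma>b$, then (6) gives

$$\frac{T(b)}{T(\gamma)}\le\frac{\pi(b)}{\pi(\gamma)}\cdot\frac{h(\gamma)}{h(b)}.$$

This product is at most $2$ for either value of $b$:

- If $b=1/\ell$, then $\pi(b)\le\pi(\gamma)$ and $h(\gamma)\le L_{\max}/\ell\le2h(b)$.
- Otherwise $\eta\le\tau(1+bL_{\max})$, so $\pi(b)\le2\tau(1+bL_{\max})$. As $\pi(\gamma)\ge\tau(1+\gamma L_{\max})$, the product is at most $2(1+b\ell)/(1+\gamma\ell)\le2$.

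Taking the infimum over $\gamma\ge0$ proves (5). ∎

*Proof of Theorem 5.1.* Keep $s,t,c,C$ as above. The ratio of $L_{\max}/(1+sL_{\max})$ to $L_{\max}/(1+tL_{\max})$ equals $C$, and $L_s/L_t\in[c,C]$. Hence $L_{s,S}/L_{t,S}\in[c,C]$, so (6) holds with $L_{\gamma,S}/\mu_\gamma^+$ in place of $\kappa(\gamma)$. The remainder of the preceding proof used no other property of $\kappa$. ∎

## C FedExProx under the PŁ Condition

*Proof of Theorem 6.1.* Subtract constants so that $f_i(x_*)=0$. By convexity, $f_i\ge0$. Choosing $z=x$ in the definition of the envelope gives $0\le M^\gamma\le f$, and in particular $M^\gamma(x_*)=0$.

For the reverse comparison, let $z=\operatorname{prox}_{\gamma f_i}(x)$, so that $\nabla f_i(z)=(x-z)/\gamma$. Fact 2 and $f_i(z)\ge0$ give

$$f_i(x)\le f_i(z)+\Big(\frac1\gamma+\frac{L_{\max}}2\Big)\|x-z\|^2\le(2+\gamma L_{\max})\,M^\gamma_{f_i}(x).$$

Averaging yields $f\le(2+\gamma L_{\max})M^\gamma$.

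By Fact 2, the update is $x_{k+1}=x_k-\nabla M^\gamma(x_k)/L_\gamma$. Smoothness and the PŁ inequality then give

$$M^\gamma(x_{k+1})\le M^\gamma(x_k)-\frac{\|\nabla M^\gamma(x_k)\|^2}{2L_\gamma}\le\Big(1-\frac{\mu_\gamma^+}{L_\gamma}\Big)M^\gamma(x_k).$$

Iterate this bound, and use $f(x_K)\le(2+\gamma L_{\max})M^\gamma(x_K)$ and $M^\gamma(x_0)\le f(x_0)$. ∎
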